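# ZeroFolio: Optimal-Regret Portfolio Selection in $\widetilde O(d)$ Amortized Time per Round

Claude

*Autonomous unpublished manuscript*

**Abstract.** We present ZeroFolio, a randomized algorithm for online portfolio selection with $d$ assets and $T$ rounds. On every fixed sequence of returns, with no bound on the gradients, its expected regret has the optimal order $O(d\log T)$. It uses $O(dT\log T+d^4\log^4T)$ operations in total, so over a long horizon a round costs, up to a logarithm, as much as writing down the portfolio. Earlier methods of this speed have regret of order $\sqrt{dT}$, and earlier methods with optimal regret work with a $d\times d$ matrix or with the whole history in every round. Like ZeroSARAH, we never compute the gradient of the cumulative loss, and we also avoid full Newton steps in all but $O(d\log^2T)$ rounds. A variant, A-ZeroFolio, attains optimal regret with high probability against markets that react to past portfolios, in total time $\widetilde O(dT+d^7)$.

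## 1 Introduction

Online portfolio selection (Cover, 1991) is a basic problem of online learning with logarithmic loss. In round $t$ the learner chooses a point $x_t$ of the probability simplex $\mathcal X\subset\mathbb R^d$, and the market reveals a nonzero return vector $r_t\in\mathbb R^d_+$. The goal is to control the regret

$$
\mathrm{Reg}_T:=\sum_{t=1}^T f_t(x_t)-\min_{u\in\mathcal X}\sum_{t=1}^T f_t(u),\qquad f_t(x):=-\log\langle r_t,x\rangle. \tag{1}
$$

Cover's universal portfolio has regret $O(d\log T)$, and the minimax regret grows as $\frac{d-1}2\log T$ (Ordentlich and Cover, 1998).

A long line of work has reduced the cost of logarithmic regret (see Table 1). Online Newton Step needs bounded gradients. Ada-BARRONS, BISONS and AdaMix+DONS remove this assumption, but lose a factor of $d$ and some logarithms in the regret. VB-FTRL has optimal regret and passes over the history in each round. A recent preprint (arXiv:2612.38058) obtains optimal regret at a cost per round that is polynomial in $d$ and independent of $T$. Its first algorithm takes $O(d^5)$ operations per round.

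All of these methods perform, in every round, a full pass over the past losses or a full computation with a $d\times d$ matrix. The methods that do neither, such as Soft-Bayes, have regret polynomial in $T$. Low-rank sketches of Online Newton Step (Luo et al., 2016) are fast, but their regret depends on the discarded spectrum. This leaves the following question:

> Can the optimal regret be attained with nearly $d$ operations per round?

To our knowledge, no method with regret $O(d\log T)$ and $o(d^2)$ operations per round was known, even on average over an arbitrarily long horizon.

**Table 1:** Regret and amortized cost for problem (1). Constants are omitted, as are logarithms in the cost. $G$ bounds the gradients.

| Algorithm | Regret | Cost per round |
|---|---|---|
| Universal portfolio (Cover, 1991; Kalai and Vempala, 2002) | $d\log T$ | $d^4T^{14}$ |
| Soft-Bayes (Orseau et al., 2017) | $\sqrt{dT\log d}$ | $d$ |
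| Online Newton Step (Hazan et al., 2007) | $Gd\log T$ | $d^2$ and a projection |
| Ada-BARRONS (Luo et al., 2018) | $d^2\log^4T$ | $d^{2.5}T$ |
| BISONS (Zimmert et al., 2022) | $d^2\log^2T$ | $\mathrm{poly}(d)$ |
| AdaMix+DONS (Mhammedi and Rakhlin, 2022) | $d^2\log^5T$ | $d^3$ |
| VB-FTRL (Jézéquel et al., 2022) | $d\log T$ | $d^2T$ |
| arXiv:2612.38058, first algorithm | $d\log T+O_d(1)$ | $d^5$ |
| **ZeroFolio** (Theorem 1)¹ | $d\log T$ | $d+d^4/T$ |
| **A-ZeroFolio** (Theorem 2)² | $d\log T+\log(1/\delta)$ | $d+d^7/T$ |

¹ In expectation, for oblivious markets. ² With probability $1-\delta$, for adaptive markets (Definition 1).

## 2 Our Contributions

We answer the question positively. We take the aim of avoiding full gradients from ZeroSARAH (Li, Hanzely and Richtárik, 2021). It joins the sampled differences of SARAH (Nguyen et al., 2017) to the stored gradients of SAGA (Defazio et al., 2014), starts both from zero, and never corrects them by a full gradient. Their errors are charged to a potential function. Our estimator for the sum over past rounds has a similar form, and we sketch the sum over directions that forms a Newton step.

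- ZeroFolio has expected regret $O(d\log T)$, memory $O(d^2\log T)$, and amortized cost $\widetilde O(d)$ once $T\ge d^3$.
- A-ZeroFolio has regret $O(d\log T+\log(1/\delta))$ with probability $1-\delta$ against adaptive markets. Its amortized cost is $\widetilde O(d)$ once $T\ge d^6$.
- Both results rest on making expensive updates pay for themselves. The cheap steps overshoot the Newton step, so any drift that forces an expensive update has already earned a profit. Accumulated profit pays for halving the learning rate, which can happen only $O(\log T)$ times.

Several tools are borrowed:

- The potential is that of VB-FTRL, built on the volumetric barrier (Vaidya, 1996).
- Online sampling by leverage is due to Cohen et al. (2016), and Calandriello et al. (2017) used it in second-order online learning.
- Estimating leverages by random projection comes from Spielman and Srivastava (2011). Jiang et al. (2023) combine it with online sampling for dynamic least squares.
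- Restarts paid for by negative regret appear in Ada-BARRONS and BISONS.
- Section 5 uses sketch switching (Ben-Eliezer et al., 2020) and a multilevel sampling rule in the spirit of Woodruff and Yasuda (2022).

## 3 Preliminaries

**Notation.** Throughout, $T\ge d\ge2$ and $L:=\lceil\log_2T\rceil$. We write $\bar x:=\mathbf 1/d$, $\mathcal X^\circ$ for the relative interior of $\mathcal X$, and $E:=\{h:\langle\mathbf 1,h\rangle=0\}$. The columns of $Q\in\mathbb R^{d\times(d-1)}$ form an orthonormal basis of $E$. We count real arithmetic operations and scalar random draws at unit cost. The symbol $\widetilde O$ hides powers of $\log T$ and $\log(1/\delta)$.

Let $\psi(s):=s-\log(1+s)\ge0$. We use the elementary facts

$$
\psi(s)\le s^2\ \ (s\ge-\tfrac12),\qquad \max_{s\ge0}\{\lambda s-\psi(s)\}=\psi(-\lambda)\le\lambda^2\ \ (0\le\lambda\le\tfrac12). \tag{2}
$$

**Definition 1.** A market is *oblivious* if $r_1,\dots,r_T$ are fixed in advance. It is *adaptive* if $r_t$ may depend on $x_1,\dots,x_{t-1}$.

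**Assumption 1.** For every $t$, $\max_jr_{t,j}\le T^2\min_jr_{t,j}$.

This assumption loses no generality. Give the algorithm $\bar r_t=(1-\frac1T)r_t+\frac1T\langle r_t,\bar x\rangle\mathbf 1$, which satisfies it, and invest in $(1-\frac1T)x_t+\frac1T\bar x$. The realized return is exactly $\langle\bar r_t,x_t\rangle$. Since $\bar r_t\ge(1-\frac1T)r_t$, the reduction adds at most $-T\log(1-\frac1T)\le1.4$ to the regret. Our theorems include this cost and hold for arbitrary returns.

**Surrogates.** A *surrogate* is a function

$$
U(x)=\text{affine}(x)-\sum_{j=1}^d\log x_j-\sum_ic_i\log\langle a_i,x\rangle,\qquad c_i>0,\quad a_i\in\mathbb R^d_+\setminus\{0\}.
$$

With it we associate

$$
H=\nabla^2U,\qquad K=Q(Q^\top HQ)^{-1}Q^\top,\qquad V=\tfrac12\log\det(Q^\top HQ),\qquad P=U+V.
$$

The local norm on $E$ is $\|h\|_x^2=h^\top H(x)h$, and its dual is $\|g\|_{x,*}^2=g^\top K(x)g$. The routine $\mathrm{Recenter}(U,z)$ starts at $z$ and performs $\lceil128\log(2048T^2)\rceil$ steps of

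$$
x\leftarrow x-\frac{K(x)\nabla P(x)}{\max\{16,\,2\|\nabla P(x)\|_{x,*}\}}. \tag{3}
$$

**Sketches.** A *sketch* of a matrix $M\succeq0$ is a $d\times m$ matrix $X$ with independent $N(0,M/m)$ columns. We call the estimate $\|X^\top g\|^2$ *accurate* if it lies in $[\frac12g^\top Mg,\frac32g^\top Mg]$. For fixed $g$, the standard chi-squared tail bound shows that this fails with probability at most $2e^{-m/32}$.

## 4 ZeroFolio Algorithm and Its Regret Results

### 4.1 ZeroFolio algorithm

The rounds are split into phases, and the phases into blocks. A block has a fixed *anchor* $z$. Writing $z_t$ for the anchor in round $t$, define

$$
b_t:=\frac{r_t}{\langle r_t,z_t\rangle}=-\nabla f_t(z_t),\qquad R_t(x):=\psi(\langle b_t,x\rangle-1).
$$

The loss then splits into a linear part and a nonnegative remainder:

$$
f_t(x)=f_t(z_t)-\langle b_t,x-z_t\rangle+R_t(x). \tag{4}
$$

**Algorithm 1: ZeroFolio.** Parameters $\eta_0,\rho,A,m$. The algorithm stops after round $T$.

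1. **for** phases $k=0,\dots,L-1$ **do**
2. &emsp; $\eta=2^{-k}\eta_0$, $\ U(x)=-\sum_j\log x_j$, $\ z=\bar x$, $\ W=0$
3. &emsp; **while** $W<2A$ **do** (one block)
4. &emsp;&emsp; $K=K(z)$, $\ D=0$; draw independent sketches $X,Z$ of $K$
5. &emsp;&emsp; **repeat** (one round $t$)
6. &emsp;&emsp;&emsp; $h_t=10\,Z(Z^\top D)$
7. &emsp;&emsp;&emsp; play $x_t=z+h_t$ if $|h_{t,j}|\le z_j/2$ for all $j$, and $x_t=z$ otherwise
8. &emsp;&emsp;&emsp; observe $r_t$; $\ D\leftarrow D+\eta b_t$; $\ \hat\sigma_t=\|X^\top b_t\|^2$
9. &emsp;&emsp;&emsp; if $\hat\sigma_t\ge1/T$, set $q_t=\min\{1,\eta\hat\sigma_t\}$ and $c_t=\eta/q_t$; otherwise $q_t=c_t=0$
10. &emsp;&emsp;&emsp; draw $\xi_t\sim\mathrm{Bernoulli}(q_t)$
11. &emsp;&emsp; **until** $\xi_t=1$ or $\|X^\top D\|^2>\rho^2$
12. &emsp;&emsp; $W\leftarrow W+D^\top KD+\xi_tc_t\,b_t^\top Kb_t/200$
13. &emsp;&emsp; $U(x)\leftarrow U(x)-\langle D,x-z\rangle+\xi_tc_tR_t(x)$; then $z\leftarrow\mathrm{Recenter}(U,z)$
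14. play $\bar x$ in all remaining rounds

The proofs bound the numbers of blocks and of stored rounds in a phase when all estimates are accurate. If either bound is exceeded, the algorithm jumps to Line 14. The bounds on time and memory therefore always hold.

We point out three differences from VB-FTRL.

- **There is no full gradient.** Let $y_t=\nabla f_t(z_t)$, and let $S$ be the set of rounds of the current phase with $\xi_t=1$. Apart from the barrier, $\nabla U/\eta$ equals
$$v(x)=\sum_ty_t+\sum_{t\in S}\frac{\nabla f_t(x)-y_t}{q_t}.$$
It also obeys the recursion $v(x')=v(x)+\sum_{t\in S}(\nabla f_t(x')-\nabla f_t(x))/q_t$. These are the two estimators that ZeroSARAH mixes. They coincide here because the minibatch persists, which also makes $v$ the gradient of a convex function.
- **There is no full Newton step inside a block.** Line 6 samples the matrix $K$ and applies the sample only to the change $D$ since the last anchor. The noise is unbiased, so it enters the expected loss only at second order.
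- **The step overshoots.** Because of the factor 10, a block gains more from its drift $D$ than the potential loses. The variable $W$ records the surplus.

### 4.2 Regret results for ZeroFolio

**Theorem 1.** *Let $\eta_0=1/2000$, $\rho=1/400$, $A=4d\log T$ and $m=\lceil192\log T\rceil$. For every oblivious market, ZeroFolio satisfies*

$$
\mathbb E[\mathrm{Reg}_T]\le8000\,d\log T+4.
$$

*It uses $O(dT\log T+d^4\log^4T)$ operations and stores $O(d^2\log T)$ numbers. All but $O(d\log^2T)$ rounds take $O(d\log T)$ operations each.*

**Remark.** Writing $T$ portfolios takes $dT$ operations. For $T\ge d^3$, the time is thus optimal up to logarithms and the regret up to a constant. We have not optimized the constants.

The next two corollaries remove the knowledge of $T$ and treat the stochastic problem.

**Corollary 1.** *Without knowing $T$, one can obtain expected regret $O(d\log T)$ on oblivious markets with $O(dT\log T+d^4\log^4T)$ operations.*

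**Corollary 2.** *Let $F(x)=\mathbb E[-\log\langle r,x\rangle]$, where $r\in\mathbb R^d_+$ is random and normalized so that $\max_jr_j=1$. For $\epsilon\in(0,1)$, one can find $\hat x$ with $\mathbb EF(\hat x)-\min_{\mathcal X}F\le\epsilon$ from $O(\frac d\epsilon\log\frac d\epsilon)$ independent samples, using $\widetilde O(d^2/\epsilon+d^4)$ operations.*

**Remark.** Koren (2013) asked for nearly linear time per sample at this sample size, for general exp-concave losses. Corollary 2 provides it for the logarithmic loss, up to the additive term.

## 5 A-ZeroFolio Algorithm and Its Regret Results

An adaptive market creates two difficulties. It can learn $Z$ from past portfolios. It can also steer the best comparator toward a point where the sampled remainders greatly exceed the true ones.

### 5.1 A-ZeroFolio algorithm

We handle the first difficulty with a fresh direction in every round. For the second, a round may receive a large weight only if many stored rounds already dominate it at every comparator.

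**Algorithm 2: A-ZeroFolio.** Run Algorithm 1 with an extra integer parameter $\Lambda$ and the following changes.

1. *At the start of a phase*, set $M_{i,\ell}=I/(\Lambda T)$ for all levels $0\le i<L$ and groups $1\le\ell\le\Lambda$.
2. *At the start of a block*, compute an $H(z)$-orthonormal basis $\phi_1,\dots,\phi_{d-1}$ of $E$, so that $K=\sum_j\phi_j\phi_j^\top$. For each level $i$, draw a new sketch $X_i$ of $\frac1\Lambda\sum_\ell M_{i,\ell}^{-1}$.
3. *In place of Line 6*, draw a fresh uniform index $j$ and set $h_t=10(d-1)\langle\phi_j,D\rangle\phi_j$.
4. *In place of Line 9*, put $\beta_t=b_t-\mathbf 1$. Let $i_t$ be the smallest level $i$ such that
$$\text{(I)}\ \ \eta\hat\sigma_t>2^{-i-1}\qquad\text{or}\qquad\text{(II)}\ \ \|X_i^\top\beta_t\|^2>1.$$
Set $q_t=2^{-i_t}$ and $c_t=\eta/(4q_t)$. If there is no such level, set $q_t=c_t=0$.
5. *If $\xi_t=1$ and (II) holds at level $i_t$*, add $\beta_t\beta_t^\top$ to a matrix $M_{i_t,\ell}$ that maximizes $\beta_t^\top M_{i_t,\ell}^{-1}\beta_t$. We say that round $t$ joins this group.

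### 5.2 Regret results for A-ZeroFolio

**Theorem 2.** *Let $\delta\in(0,1)$ and $\Gamma=3d\log T+\log(4/\delta)$. Choose*

$$
\eta_0=\tfrac1{16000},\quad\rho=\tfrac1{1200d},\quad A=3\Gamma,\quad m=\lceil32\log(8T^4/\delta)\rceil,\quad\Lambda=\lceil2048\,\Gamma\log T\rceil.
$$

*For every adaptive market, with probability at least $1-\delta$, A-ZeroFolio satisfies*

$$
\mathrm{Reg}_T\le48000\,\Gamma+5=O\big(d\log T+\log(1/\delta)\big).
$$

*It uses $O(dT\log T\log(T/\delta))+\widetilde O(d^7)$ operations and stores $\widetilde O(d^3)$ numbers.*

**Remark.** The comparator here is the best portfolio for the realized returns, so it may depend on the random choices of the algorithm.

## 6 Conclusion

Over long horizons, optimal regret in portfolio selection costs no more than a first-order method, up to logarithmic factors. The guarantees use randomization, and they do not cover a market that sees $x_t$ before choosing $r_t$. We do not know whether a deterministic method can be equally fast, or how far the additive terms $d^4$ and $d^7$ can be reduced.

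## A Missing Proofs for ZeroFolio

### A.1 Proof of Theorem 1

Lemmas 1–5 apply to both algorithms. We begin with the geometry of a surrogate. Part (b) is the standard computation for the volumetric barrier, here with weights.

**Lemma 1.** *Let $U$ be a surrogate, $x\in\mathcal X^\circ$, $h\in E$ and $s=\|h\|_x$.*

*(a) For every nonzero $a\ge0$, we have $|\langle a,h\rangle|\le s\langle a,x\rangle$, and hence $\|a/\langle a,x\rangle\|_{x,*}\le1$. If $s<1$, then $x+h\in\mathcal X^\circ$ and $H(x+h)\preceq(1-s)^{-2}H(x)$.*

*(b) $0\le h^\top\nabla^2V(x)h\le3s^2$.*

*(c) If $x+h\in\mathcal X^\circ$, then $P(x+h)-P(x)-\langle\nabla P(x),h\rangle$ is at least $\psi(s)$. It is at most $8s^2$ when $s\le\frac12$.*

*Proof.* (a) Since $H(x)\succeq\mathrm{diag}(x_j^{-2})$, we have $|h_j|\le sx_j$ for all $j$. Each claim follows from this.

(b) Include the coordinate vectors among the $a_i$, with weight 1. Put $w_i=\langle a_i,h\rangle/\langle a_i,x\rangle$, so that $s^2=\sum_ic_iw_i^2$. Let $B$ have rows $\sqrt{c_i}\,a_i^\top Q/\langle a_i,x\rangle$, and let $\Pi=B(B^\top B)^{-1}B^\top$. Then

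$$
V(x+\tau h)=\tfrac12\log\det\big(B^\top\mathrm{diag}((1+\tau w_i)^{-2})B\big).
$$

Differentiating at $\tau=0$ gives

$$
\langle\nabla V,h\rangle=-\sum_i\Pi_{ii}w_i,\qquad h^\top\nabla^2Vh=3\sum_i\Pi_{ii}w_i^2-2\sum_{i,j}\Pi_{ij}^2w_iw_j. \tag{5}
$$

The double sum equals $\|\Pi\,\mathrm{diag}(w)\Pi\|_F^2\ge0$. It is at most $\sum_i\Pi_{ii}w_i^2$, because $\sum_j\Pi_{ij}^2=\Pi_{ii}$. Finally, $\Pi_{ii}\le c_i$ by (a).

(c) The first-order remainder of $U$ is $\sum_ic_i\psi(w_i)$, with $-1<w_i\le s$. The ratio $\psi(w)/w^2=\int_0^1\frac{\tau}{1+\tau w}d\tau$ decreases in $w$, so this remainder is at least $\psi(s)$. The remainder of $V$ is nonnegative by (b). If $s\le\frac12$, parts (a) and (b) give $h^\top\nabla^2Ph\le16s^2$ along the segment from $x$ to $x+h$. ∎

Next we bound the change of the potential over one block.

**Lemma 2.** *Suppose that $\|\nabla P(z)\|_{z,*}\le\frac1{8T}$ and $\|D\|_{z,*}\le\frac18$. Let $b=r/\langle r,z\rangle$ for a nonzero $r\ge0$, and let $c\ge0$ satisfy $\kappa:=c\|b\|_{z,*}^2\le2$. Put*

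$$
U^+(x)=U(x)-\langle D,x-z\rangle+c\,\psi(\langle b,x\rangle-1),
$$

*and let $P^+$ be its potential. Then*

$$
\min P^+\ge\min P-4\|D\|_{z,*}^2-\frac1{16T^2}+\frac\kappa{100}. \tag{6}
$$

*Moreover, $z^+=\mathrm{Recenter}(U^+,z)$ satisfies $\|\nabla P^+(z^+)\|_{z^+,*}\le\frac1{8T}$, in the norm of $U^+$.*

*Proof.* Let $\lambda=\|D\|_{z,*}+\frac1{8T}\le\frac14$. Take $x\in\mathcal X^\circ$ and $s=\|x-z\|_z$. Lemma 1(c), the matrix determinant lemma and $\psi\ge0$ give

$$
P^+(x)-P(z)\ge\Big[\tfrac12\psi(s)-\lambda s\Big]+\Big[\tfrac12\psi(s)+\tfrac12\log\big(1+c\|r/\langle r,x\rangle\|_{x,*}^2\big)\Big].
$$

The first bracket is at least $-2\lambda^2$ by (2). For the second there are two cases.

- If $s\ge\frac13$, it is at least $\frac12\psi(\frac13)>0.02\ge\kappa/100$.
- If $s<\frac13$, Lemma 1(a) gives $c\|r/\langle r,x\rangle\|_{x,*}^2\ge\big(\frac{1-s}{1+s}\big)^2\kappa\ge\kappa/4$. The bracket is then at least $\frac12\log(1+\kappa/4)\ge\kappa/12$.

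Thus $\min P^+\ge P(z)-2\lambda^2+\kappa/100$, which implies (6).

Since $P^+(z)=P(z)+\frac12\log(1+\kappa)$, the routine starts with gap $P^+(z)-\min P^+\le\frac12\log3+\frac18<1$. Consider an iterate with gap $e\le1$ and dual gradient norm $\nu$. If $\nu>8$, Lemma 1(c) shows that (3) decreases $P^+$ by at least $\nu/2-2>2$, which is impossible. So $\nu\le8$, and the decrease is at least $\nu^2/32$. In particular, $\nu^2\le32e$.

If $\nu\le\frac12$, then $e\le\nu^2$ by Lemma 1(c) and (2). Otherwise the decrease exceeds $1/128$. In both cases it is at least $e/128$. The final gap is therefore at most $1/(2048T^2)$, and the final $\nu$ is at most $1/(8T)$. ∎

We now deal with inaccurate estimates. Call $X$ and the $X_i$ the *monitoring sketches*. The *ideal run* uses the same random choices as the real run, but replaces each estimate from a monitoring sketch by the nearest accurate value. It serves only in the analysis.

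**Lemma 3.** *Suppose that each round uses at most $N$ monitoring estimates. Against any adaptive market, the real and ideal runs coincide with probability at least $1-2NT^2e^{-m/32}$.*

*Proof.* Fix $t_0\le t$, and condition on a history in which a block opens at round $t_0$. Consider the imaginary continuation in which this block never closes. Its portfolios, and hence its returns, do not depend on the monitoring sketches of the block or on the coins $\xi$. So each of its estimates in round $t$ is inaccurate with probability at most $2e^{-m/32}$. The actual block agrees with this continuation for as long as it stays open. Take a union bound over $t_0$, $t$ and the estimates. ∎

From here on we work in the ideal run, and we regard the last block as closed at round $T$. Dual norms are those at the anchor of the block. Let $D_t^-$ be the value of $D$ at the start of round $t$, and put

$$
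\sigma_t=\|b_t\|_*^2\le1,\qquad\kappa_t=c_t\sigma_t,\qquad\mu_t=10\,b_t^\top KD_t^-.
$$

Line 11 ensures that

$$
\|D_t^-\|_*^2\le2\rho^2. \tag{7}
$$

Hence $\|D\|_*\le\sqrt2\rho+\eta\le\frac18$ when a block closes. In both algorithms $c_t\le T$, and $q_t\ge\eta\hat\sigma_t$ whenever $q_t>0$. Consequently $\kappa_t\le2$ in Algorithm 1 and $\kappa_t\le\frac12$ in Algorithm 2. By symmetry and convexity, $\bar x$ minimizes the initial potential of a phase. So, by induction, Lemma 2 applies to every block.

**Lemma 4.** *Let $u\in\mathcal X$ have all coordinates at least $1/(dT)$. In every phase, with $W$ at its final value and sums taken over the rounds of the phase,*

$$
\eta\sum_t\big(f_t(z_t)-\mu_t-f_t(u)\big)\le4d\log T-W+\sum_t\Big[(\xi_tc_t-\eta)R_t(u)+5\eta^2\sigma_t-\frac{\xi_t\kappa_t}{200}\Big]. \tag{8}
$$

*Proof.* Let $\Phi_0$ and $\Phi_1$ be the minima of the first and last potentials of the phase. Then $\Phi_0=(2d-1)\log d$.

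The stored weights sum to at most $T^2$, so the last Hessian satisfies

$$
H(u)\preceq(1+T^2)\,\mathrm{diag}(u_j^{-2})\preceq d^2T^5I.
$$

Also $-\sum_j\log u_j\le d\log(dT)$. Evaluating the last potential at $u$ and using (4), we get

$$
\Phi_1-\Phi_0\le3.5\,d\log T+\eta\sum_t\big(f_t(u)-f_t(z_t)\big)+\sum_t(\xi_tc_t-\eta)R_t(u).
$$

Summing (6) over the at most $T$ blocks gives

$$
\Phi_1-\Phi_0\ge-4\sum_{\text{blocks}}\|D\|_*^2-\frac1{16T}+\sum_t\frac{\xi_t\kappa_t}{100}.
$$

Expanding $\|D_t^-+\eta b_t\|_*^2$ and telescoping within each block gives

$$
\eta\sum_t\mu_t=5\sum_{\text{blocks}}\|D\|_*^2-5\eta^2\sum_t\sigma_t.
$$

These three relations and $W=\sum_{\text{blocks}}\|D\|_*^2+\sum_t\xi_t\kappa_t/200$ yield (8). ∎

The next lemma shows that the surplus pays for all the restarts.

**Lemma 5.** *Let $\eta_k$ and $W_k$ be the rate and the final value of $W$ in phase $k$. For $u\in\mathcal X$, let $J$ be the regret against $u$ incurred in Line 14. Then, summing over the phases that start,*

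$$
\sum_k\frac{A-W_k}{\eta_k}+J\le\frac A{\eta_0}.
$$

*Proof.* We have $J\le T\log d\le2^LA/\eta_0$, so Line 14 may be treated as phase $L$. If $k^*$ is the last phase that starts, it contributes at most $2^{k^*}A/\eta_0$. Each phase $k<k^*$ has $W_k\ge2A$, and contributes at most $-2^kA/\eta_0$. These terms sum to $A/\eta_0$. ∎

*Proof of Theorem 1.* **Regret.** The returns are fixed, so the sketches $Z$ affect the portfolios and nothing else. Let $\mathcal G$ be generated by the monitoring sketches and the coins. Given $\mathcal G$, each $Z$ is still a sketch of the matrix $K$ of its block.

Put $g_t=\langle b_t,h_t\rangle$. Given $\mathcal G$, the variable $g_t/10$ is an average of $m$ independent products of two jointly Gaussian variables. Each product has mean $b_t^\top KD_t^-$ and variance at most $2\sigma_t\|D_t^-\|_*^2$. By (7),

$$
\mathbb E[g_t\mid\mathcal G]=\mu_t,\qquad\mathbb E[g_t^2\mid\mathcal G]\le100\big(1+\tfrac2m\big)\sigma_t\|D_t^-\|_*^2\le400\rho^2\sigma_t.
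$$

Suppose that $Z$ is accurate on $D_t^-$ and on the $d$ scaled coordinate vectors $e_j/z_j$. Then Lemma 1(a) gives $|h_{t,j}|/z_j\le15\sqrt2\rho<\frac12$. So the test in Line 7 fails with conditional probability at most $2(d+1)T^{-6}\le1/T$.

If the test passes, then $|g_t|\le\frac12$, and (2) gives $f_t(x_t)\le f_t(z_t)-g_t+g_t^2$. If it fails, this inequality holds after adding $\frac14$ to the right side. Therefore

$$
\mathbb E[f_t(x_t)\mid\mathcal G]\le f_t(z_t)-\mu_t+400\rho^2\sigma_t+\frac1{4T}. \tag{9}
$$

Let $u^*$ be a best portfolio and $u=(1-\frac1T)u^*+\frac1T\bar x$. This point is deterministic, and its total loss exceeds that of $u^*$ by at most $1.4$. Divide (8) by $\eta$, sum over the phases, and apply (9) and Lemma 5. Since $5\eta+400\rho^2\le\frac1{200}$,

$$
\mathbb E\sum_{t=1}^T\big(f_t(x_t)-f_t(u)\big)\le\frac A{\eta_0}+\frac14+\mathbb E\sum_t\Big[\Big(\frac{\xi_tc_t}\eta-1\Big)R_t(u)+\frac{\sigma_t}{200}\Big(1-\frac{\xi_tc_t}\eta\Big)\Big].
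$$

The last sum runs over the rounds before Line 14, with $\eta$ the rate in force at round $t$. Its terms are bounded, by Assumption 1.

Condition on everything before the coin $\xi_t$. If $q_t>0$, the bracket has mean zero. If $q_t=0$, then $\sigma_t\le2/T$, and the bracket is at most $1/(100T)$.

By Lemma 3 with $N=2$, the real run differs from the ideal run with probability at most $4T^{-4}$. Their total losses differ by at most $2T\log T$, so this event costs less than $0.7$ in expectation. Including the cost of Assumption 1,

$$
\mathbb E[\mathrm{Reg}_T]\le8000\,d\log T+0.25+0.01+1.4+0.7+1.4.
$$

**Cost.** A block closed by the norm test has $\|D\|_*^2\ge2\rho^2/3$. A block closed by a coin has $\kappa_t=\sigma_t/\hat\sigma_t\ge2/3$. In either case $W$ grows by an absolute constant. So a phase has $O(d\log T)$ blocks, and stores $O(d\log T)$ return vectors together with one affine function.

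With $n$ stored vectors, one step (3) costs $O((n+d)d^2)$: we form and factor $Q^\top HQ$, and compute the numbers $\Pi_{ii}$ in (5). Drawing the sketches costs $O(d^3+md^2)$. Hence opening and closing a block costs $O(d^3\log^2T)$, and there are $O(d\log^2T)$ blocks in all. Lines 6–11 cost $O(md)$ per round. ∎

### A.2 Proofs of Corollaries 1 and 2

*Proof of Corollary 1.* Run ZeroFolio with the successive horizons $T_i=d^{2^i}$, $i\ge0$. Theorem 1 also covers an unfinished run, since we may pad it with returns $\mathbf 1$, on which every portfolio has zero loss. The last horizon is at most $T^2$, so $\sum_i\log T_i\le4\log T$. Summing the bounds on regret and cost proves the claim. ∎

*Proof of Corollary 2.* Run ZeroFolio on $T$ independent samples, and let $\hat x$ be the average of the portfolios played. Each portfolio is independent of the current sample, so convexity gives $\mathbb EF(\hat x)-\min F\le\mathbb E[\mathrm{Reg}_T]/T$. Apply Theorem 1 conditionally on the samples, with $T=\Theta(\frac d\epsilon\log\frac d\epsilon)$. ∎

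## B Missing Proofs for A-ZeroFolio

We again work in the ideal run. Since $r_t$ depends only on earlier portfolios, we may reveal it before the fresh index of round $t$, and reveal $\xi_t$ last. For a given phase, put

$$
Y(u):=\sum_t\xi_tc_tR_t(u).
$$

On the simplex, $R_t(u)=\psi(\langle\beta_t,u\rangle)$. We first show that each randomly sampled term is a small part of $1+Y(u)$, simultaneously for all $u$.

**Lemma 6.** *For every round of the phase with $0<q_t<1$ and every $u\in\mathcal X$,*

$$
c_tR_t(u)\le\frac{1+Y(u)}{4\Gamma}.
$$

*Proof.* Let $\chi(s)=\min\{s^2,|s|\}$. By Assumption 1, all arguments of $\psi$ lie in $[T^{-2}-1,\,T^2]$. On this range,

$$
\tfrac14\chi(s)\le\psi(s)\le8\log T\cdot\chi(s). \tag{10}
$$

For the lower bound, note that $\psi(s)/s^2$ is decreasing, $\psi(s)/s$ is increasing for $s>0$, and $\psi(1)>\frac14$. For the upper bound, $\psi\le\chi$ when $s\ge-\frac12$. When $s<-\frac12$, we have $\psi\le2\log T$ and $\chi\ge\frac14$.

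Since $q_t<1$, we have $i_t\ge1$, and condition (II) fails at level $i=i_t-1$. So the average of $\beta_t^\top M_{i,\ell}^{-1}\beta_t$ over $\ell$ is at most 2, and at least $\Lambda/2$ groups have $\beta_t^\top M_{i,\ell}^{-1}\beta_t\le4$. For such a group, Cauchy–Schwarz and $\|u\|_2\le1$ give

$$
\langle\beta_t,u\rangle^2\le4\Big(\frac1{\Lambda T}+\sum_{s\in\text{group}}\langle\beta_s,u\rangle^2\Big).
$$

The function $v\mapsto\min\{v,\sqrt v\}$ is increasing and subadditive. Applying it and then (10), we get

$$
R_t(u)\le128\log T\Big(\frac1{\Lambda T}+\sum_{s\in\text{group}}R_s(u)\Big).
$$

The groups are disjoint, and each of their rounds appears in $Y$ with weight $c_t/2$. Average over the chosen groups and multiply by $c_t\le T$:

$$
c_tR_t(u)\le128\log T\Big(\frac1\Lambda+\frac{4Y(u)}\Lambda\Big)\le\frac{1+Y(u)}{4\Gamma}.\qquad∎
$$

This lets us control the sampled remainders near a comparator that is chosen in hindsight.

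**Lemma 7.** *With probability at least $1-\delta/4$, the following holds. For every $u^*\in\mathcal X$ there is $u\in\mathcal X$ with $u\ge(1-\frac1T)^2u^*$ and $\min_ju_j\ge\frac1{dT}$ such that, in every phase,*

$$
\sum_t(\xi_tc_t-\eta)R_t(u)\le1. \tag{11}
$$

*Proof.* Fix $u$, a phase and $a>0$. For rounds of the phase with $0<q_t<1$, let $\omega_t=\min\{1,c_tR_t(u)/a\}$. For all other rounds, let $\omega_t=0$. This number is known before the coin is drawn, and $\mathbb E[e^{\xi_t\omega_t}\mid\text{past}]\le e^{2q_t\omega_t}$. By Markov's inequality for the resulting supermartingale, with probability at least $1-e^{-\Gamma}$,

$$
\sum_t\xi_t\omega_t\le2\sum_tq_t\omega_t+\Gamma. \tag{12}
$$

Call $u$ *good* if (12) holds in all phases for all $a=2^l/(4\Gamma)$ with $0\le l\le\lceil\log_2(2T^4)\rceil$. There are at most $T$ phases and $T^3$ values of $l$. So a fixed $u$ fails to be good with probability at most $T^4e^{-\Gamma}$.

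Let $u$ be good. Since $c_t\le T$ and $R_t(u)\le T^2$, we have $Y(u)\le T^4$. Hence one of the values of $a$ satisfies

$$
\frac{1+Y(u)}{4\Gamma}\le a\le\frac{1+Y(u)}{2\Gamma}.
$$

For this $a$, Lemma 6 shows that no $\omega_t$ is truncated. Multiply (12) by $a$ and add the rounds with $q_t=1$. Since $q_tc_t\le\eta/4$,

$$
Y(u)\le\frac\eta2\sum_tR_t(u)+\frac{1+Y(u)}2,
$$

which is (11).

Now let $u(v)=(1-\frac1T)v+\frac1T\bar x$, and give $v$ the uniform probability measure on $\mathcal X$. By Fubini's theorem and Markov's inequality, the set of $v$ for which $u(v)$ is not good has measure less than $T^{-(d-1)}$, except with probability $T^{d+3}e^{-\Gamma}\le\delta/4$. For every $u^*$, the set $(1-\frac1T)u^*+\frac1T\mathcal X$ has measure exactly $T^{-(d-1)}$. It therefore contains a point $v$ for which $u(v)$ is good. ∎

*Proof of Theorem 2.* **Regret.** By (7),

$$
\|h_t\|_{z_t}\le10d\|D_t^-\|_*\le10\sqrt2\,d\rho\le\tfrac1{80}.
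$$

So the test in Line 7 always passes. The variable $g_t=\langle b_t,h_t\rangle$ has conditional mean $\mu_t$ and satisfies $|g_t|\le\sqrt{\sigma_t}/80$. By (2),

$$
f_t(x_t)\le f_t(z_t)-g_t+\frac{\sigma_t}{6400}. \tag{13}
$$

Fix a phase. Hoeffding's lemma and Markov's inequality give, with probability at least $1-e^{-\Gamma}$,

$$
\eta\sum_t(\mu_t-g_t)\le\frac{\eta^2}{12800}\sum_t\sigma_t+\Gamma. \tag{14}
$$

Since $\kappa_t\le\frac12$, we have $\mathbb E[e^{-\xi_t\kappa_t}\mid\text{past}]\le e^{-q_t\kappa_t/2}$. If $q_t>0$, then $q_t\kappa_t=\eta\sigma_t/4$. If $q_t=0$, then (I) fails at level $L-1$, so $\eta\sigma_t\le2/T$. Therefore, with probability at least $1-e^{-\Gamma}$,

$$
\sum_t\xi_t\kappa_t\ge\frac\eta8\sum_t\sigma_t-\frac14-\Gamma. \tag{15}
$$

We exclude three events:

- Inequality (14) or (15) fails in some phase. This has probability at most $2Le^{-\Gamma}\le\delta/2$.
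- The conclusion of Lemma 7 fails. This has probability at most $\delta/4$.
- The real and ideal runs differ. By Lemma 3 with $N=L+2\le T^2$, this has probability at most $\delta/4$.

Let $u^*$ be a best portfolio for the realized returns, and take $u$ from Lemma 7. Combining (8), (11) and (13)–(15), every phase satisfies

$$
\begin{aligned}
\eta\sum_t\big(f_t(x_t)-f_t(u)\big)\le{}&4d\log T+1+\Gamma+\frac{\Gamma+1/4}{200}-W\\
&+\Big(5\eta+\frac1{6400}+\frac\eta{12800}-\frac1{1600}\Big)\eta\sum_t\sigma_t.
\end{aligned}
$$

The last coefficient is negative, because $\eta\le1/16000$. Also $4d\log T\le\frac43\Gamma$ and $\Gamma\ge5$, so the right side is at most $3\Gamma-W=A-W$.

Lemma 5 now bounds the regret against $u$ by $A/\eta_0=48000\,\Gamma$. Passing from $u$ to $u^*$ costs at most $2.8$, and Assumption 1 costs at most $1.4$.

**Cost.** We count the blocks of a phase by the way they close.

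- A block closed by the norm test adds at least $2\rho^2/3$ to $W$. There are $O(d^2\Gamma)$ such blocks.
- A sampled round at which (I) holds has $q_t<2\eta\hat\sigma_t\le3\eta\sigma_t$, so $\kappa_t>1/12$. There are $O(\Gamma)$ such rounds.
- A sampled round at which (II) holds joins a group with $\beta_t^\top M^{-1}\beta_t\ge2/3$, so it multiplies $\det M$ by at least $5/3$. Since $\|\beta_t\|_2^2\le T^5$, the eigenvalues of $M$ stay in $[1/(\Lambda T),\,1+T^6]$. Each of the $L\Lambda$ groups therefore receives $O(d\log(\Lambda T))$ rounds.

Thus a phase has $\widetilde O(d^3)$ blocks and stores $\widetilde O(d^2)$ return vectors. Recentering, inverting the $L\Lambda$ group matrices and drawing new sketches cost $\widetilde O(d^4)$ per block. The total over all phases is $\widetilde O(d^7)$, and the memory is $\widetilde O(d^3)$. The remaining work is $O(Lmd)$ per round. ∎
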